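# Horizon-Independent Sensitivity and Real-Time Tracking of Ramp-Constrained Dispatch with a Nearly Uniform Price

Claude

*Autonomous unpublished manuscript*

***Abstract*—We bound the sensitivity of multiperiod dispatch when ramp limits may bind for arbitrarily many consecutive periods. We assume strongly convex generator costs and a fast supply with Lipschitz marginal cost. In a system with a single price, prices and dispatch are Lipschitz in the load, in the maximum norm. The constant depends on neither the horizon nor the number of generators, and no constraint qualification or condition on the active set is needed. The worst-case price amplification lies between $e^{M/2}$ and $4e^{M/2}$, where $M$ is the ratio of slow to fast supply slopes. We apply the bound to AC networks with quadratic generator costs, a strongly regular single-period problem, and nodal prices that move nearly together. There, for small per-period load changes and ramp limits, one warm-started quadratic program per period tracks a moving horizon with second-order error, uniformly in the horizon length. Finally, among linear price models with time-varying offers, a horizon-independent sensitivity bound holds for every $M$ if and only if the network splits into independent single-price zones.**

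***Index Terms*—multiperiod OPF, ramp constraints, moving horizon, sensitivity, electrical networks**

## I. Introduction

A multiperiod optimal power flow (OPF) couples single-period problems through generator ramp limits. In real-time operation it is solved on a moving horizon: the first period is applied, the horizon advances, and the problem is solved again. Kim and Anitescu [1] proposed to shift the previous solution and solve one quadratic program (QP) at each step. Using strong regularity [2], [3], they bounded the tracking error by the square of the parameter change.

Their bound contains the Lipschitz constant of the full primal/dual solution. This constant can be of the order of the horizon length when a ramp limit binds for a long time (Section IV-A). It does not exist when the active ramp and capacity constraints are dependent. Both situations arise in the emergencies for which the model is intended. We ask whether the quantities an operator uses, namely dispatch and prices, remain stable nonetheless.

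We consider the following problem over periods $t=1,\dots,T$:

$$
\begin{aligned}
\underset{p,y}{\text{minimize}}\quad&\sum_t\Big(f_0(y_t)+\sum_g f_{t,g}(p_{t,g})\Big),\\
\text{subject to}\quad&h(y_t)+Bp_t=d_t,\qquad c(y_t)\le0,\\
&\underline p_{t,g}\le p_{t,g}\le\overline p_{t,g},\qquad |p_{t,g}-p_{t-1,g}|\le r_g .
\end{aligned}\tag{1}
$$

In (1), $p_{t,g}$ is the output of the ramp-limited, or *slow*, generator $g$, and $p_0$ is given. The matrix $B$ assigns generators to buses, and $d_t$ is the load. The vector $y_t$ holds the voltages, the reactive powers, and the outputs of *fast* generators, which have no ramp limit. Each $f_{t,g}$ is differentiable and $(1/w_g)$-strongly convex, so $w_g$ bounds the slope of the generator's supply curve. As in [1], a solution means a KKT point.

Let $1/\kappa$ be a lower bound on the slope of the fast supply curve, and put

$$M=\kappa\sum_g w_g .$$

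We prove three results.

1. With a single price, the map from loads to prices is Lipschitz in every $\ell^q$ norm with constant at most $4\kappa e^{M/2}$. This holds for every horizon, fleet, and active set, and it is sharp within a factor of four (Propositions 3 and 6).
2. If the single-period AC problem is strongly regular and its prices move nearly together, the scheme of [1] has second-order error in every period, with constants independent of $T$ (Proposition 5).
3. For linear price models, independent single-price zones are the only networks with a horizon-independent bound for all $M$ (Proposition 7).

The closest horizon-independent theory is exponential decay of sensitivity [4], which also underlies the regret bounds for constrained predictive control in [5]. It assumes a uniform linear independence constraint qualification (LICQ), which long ramping intervals violate. Strong convexity alone gives an $\ell^2$ bound and loses a factor $\sqrt T$ in the maximum norm. A Neumann series removes that factor only when $M<1$. A similar gap between norms occurs in state-constrained control [6], where [7] closes it for the Euler scheme under additional hypotheses. The economics of multi-interval prices is studied in [8].

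Our key estimate resembles Shadrin's knot-independent bound for spline projections [9], but it allows any number of overlapping partitions. It can also be read as a localization bound for electrical flows. For general graphs, Schild, Rao, and Srivastava [10] bound the average $\ell^1$ norm of such flows by $O(\log^2 n)$, and the worst-case norm governs electrical routing [11]. For the graphs arising here, we obtain a worst-case bound that is independent of the size of the graph.

Section II gives the sensitivity bounds, Section III applies them to tracking, Section IV shows that they are sharp, and Section V concludes. All proofs are in the Appendix.

## II. Sensitivity of Prices and Dispatch

Let $\pi_{t,g}$ be the price at the bus of generator $g$. Let $P_g$ be the polyhedron defined by its bounds and ramp limits. With $f_g(p_g)=\sum_tf_{t,g}(p_{t,g})$, the KKT conditions for this generator read

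$$\pi_g-\nabla f_g(p_g)\in\mathcal N_{P_g}(p_g),\tag{2}$$

where $\mathcal N$ denotes the normal cone. We never estimate the ramp multipliers, which need not be unique.

### A. Response of one generator

For an interval $I\subseteq\{1,\dots,T\}$, let $\mathbf 1_I$ be its indicator vector. Define

$$\mathcal R(w)=\Big\{R=\sum_I c_I\mathbf 1_I\mathbf 1_I^{T}\;:\;c_I\ge0,\ \text{every row sum of }R\text{ is at most }w\Big\}.$$

This set is compact, and $\mathcal R(w)+\mathcal R(w')\subseteq\mathcal R(w+w')$.

A generator whose ramp limit binds throughout $I$ responds to the average price on $I$. Proposition 1 shows that every finite response is a mixture of such responses, however the active set changes.

**Proposition 1.** *Let $(p_g,\pi_g)$ and $(p'_g,\pi'_g)$ satisfy (2) with the same costs and limits, and with initial outputs $p_{0,g}$ and $p'_{0,g}$. Then there are $R_g\in\mathcal R(w_g)$ and $v_g\in\mathbb R^T$ such that*

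$$p'_g-p_g=R_g(\pi'_g-\pi_g)+v_g,\qquad\|v_g\|_\infty\le|p'_{0,g}-p_{0,g}|.$$

### B. A bound for interval matrices

Market clearing requires inverting the sum of the fast and slow responses. The next proposition is our main technical result. Put

$$\Lambda=\min\big\{4e^{M/2}-3,\ \ 3+2\sqrt M\,\lceil\log_2T\rceil\big\},\qquad\Gamma=1+M\Lambda .$$

**Proposition 2.** *Let $A=D+R$, where $D$ is diagonal with entries at least 1 and $R\in\mathcal R(M)$. Then every absolute row sum and column sum of $A^{-1}$ is at most $\Lambda$. Moreover,*

$$0<(A^{-1})_{tt}\le1,\qquad|(A^{-1})_{ts}|\le\frac{2M}{|t-s|}\quad(t\ne s).$$

The entrywise bound is not summable, so it does not imply the first term of $\Lambda$. To prove that term, we pass to cumulative prices, in which $A$ becomes a graph Laplacian. Fast supply forms a path along the time axis, and each ramping interval is a resistor joining its two ends. We then bound the total variation of the potential along the path by a Lyapunov function.

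### C. Single-price systems

A *single-price system* is (1) with scalar loads and with the network replaced by the cost $\varphi(d_t-\sum_gp_{t,g})$ of fast supply. Here $\varphi$ is convex and $\varphi'$ is $\kappa$-Lipschitz. The price is $\lambda_t=\varphi'(d_t-\sum_gp_{t,g})$.

**Proposition 3.** *Let $(p,\lambda)$ and $(p',\lambda')$ solve a single-price system for loads $d$ and $d'$, from the same initial dispatch. For every $1\le q\le\infty$,*

$$\|\lambda'-\lambda\|_q\le\kappa\Lambda\|d'-d\|_q,\qquad\|p'_g-p_g\|_q\le w_g\kappa\Lambda\|d'-d\|_q .$$

*In addition,*

$$|\lambda'_t-\lambda_t|\le\kappa|d'_t-d_t|+2\kappa M\sum_{s\ne t}\frac{|d'_s-d_s|}{|t-s|}.$$

The case $q=\infty$ covers a revision of the whole forecast. The case $q=1$ shows that changing the load of one period causes a bounded total revision of all prices.

For AC networks we need a version that tolerates unequal prices. We measure dispatch in price units, writing $\|e\|=\max|e_{t,g}|/w_g$, where the maximum is over all indices present.

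**Proposition 4.** *Let $(p,\pi)$ and $(p',\pi')$ satisfy (2) with the same costs and limits. Put $e=p'-p$ and $e_0=p'_0-p_0$. Suppose that*

$$\pi'_{t,g}-\pi_{t,g}=-\kappa_t\sum_{g'}e_{t,g'}+\zeta_{t,g},\qquad0\le\kappa_t\le\kappa .$$

*Then $\|e\|\le\Gamma(\|\zeta\|_\infty+\|e_0\|)$.*

## III. Approximate Tracking

In this section the slow generators have time-invariant bounds and time-invariant quadratic costs.

### A. Single-period assumptions

Let $\xi_t$ collect $y_t$ and the multipliers of $h$ and $c$. The KKT conditions of (1) consist of (2) and the generalized equations

$$0\in F(\xi_t)+u_t+\mathcal N_K(\xi_t),\qquad u_t=Bp_t-d_t .\tag{3}$$

Here $F$ is the KKT map of one period, $K$ is the cone of multiplier signs, and $u_t$ is padded with zeros outside the balance rows. The prices are a linear function $\pi(\xi_t)$.

We fix norms on $\xi$ and $u$, both written $|\cdot|$, scaled so that $\|\pi(\xi)\|_\infty\le|\xi|$ and $|Be|\le\|e\|$. For sequences we take the maximum over $t$. For $z=(p,\xi)$ we put $\|z\|=\max\{\|p\|,|\xi|\}$.

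We assume that there are a set $U$, a map $\sigma$ on $U$, and constants $L\ge1$, $H>0$, $\varepsilon>0$, $\eta\ge0$ with the following properties.

- **(A1)** The map $\sigma$ is $L$-Lipschitz. For $u\in U$, $\sigma(u)$ solves $0\in F(\xi)+u+\mathcal N_K(\xi)$, and no other solution lies within $\varepsilon$ of it.
- **(A2)** For $\xi,\xi'$ within $\varepsilon$ of $\sigma(U)$, we have $|F(\xi')-F(\xi)-F'(\xi)(\xi'-\xi)|\le H|\xi'-\xi|^2$.
- **(A3)** Whenever $u$ and $u+Be$ lie in $U$, there is $\kappa'\in[0,\kappa]$ such that, for all $g$,
$$\Big|\pi_g(\sigma(u+Be))-\pi_g(\sigma(u))+\kappa'\sum_{g'}e_{g'}\Big|\le\eta\|e\|.$$

All three assumptions concern one period with the slow dispatch held fixed. (A1) is strong regularity of that problem, and (A2) is smoothness. (A3) says that nodal prices move together up to an error $\eta$.

As an example, fix the generator voltage magnitudes and the reference angle, and give the fast generators strictly convex quadratic costs. Consider a compact convex set of injections on which a power flow branch has a nonsingular Jacobian and no constraint in $c$ is active. If all conductances vanish, real power is conserved. All prices then coincide, their derivative with respect to any real injection is $-\kappa$, and the KKT Jacobian is nonsingular. By the implicit function theorem, (A1)–(A3) hold on an $\varepsilon$-neighborhood of this set for small conductances of size $\vartheta$, with $\eta=O(\vartheta+\varepsilon)$.

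### B. Tracking with one QP per period

Horizon $k$ has loads $d^k_1,\dots,d^k_T$, indexed relative to its start, and initial dispatch $p^k_0$. Given an approximate solution $\hat z^k$, the duplication scheme of [1] proceeds as follows.

1. Apply the first period, so that $p_0^{k+1}=\hat p_1^k$.
2. Form the warm start $\bar z_t=\hat z^k_{\min(t+1,T)}$.
3. Replace $F$ in (3) by its linearization at $\bar\xi_t$. This gives the KKT system of a QP. Let $\hat z^{k+1}$ be a solution closest to $\bar z$.

Let $\delta$ satisfy

$$|d^k_{t+1}-d^k_t|\le\delta,\qquad|d^{k+1}_t-d^k_t|\le\delta,\qquad r_g\le\delta w_g .\tag{4}$$

For Lipschitz loads and fixed ramp rates, $\delta$ is proportional to the sampling period. Condition (4) also allows the entire forecast to be revised by $O(\delta)$ at every step.

We call a solution *interior* if, for every $t$, $\xi_t=\sigma(u_t)$ and the closed $\varepsilon$-ball around $u_t$ lies in $U$.

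**Proposition 5.** *Assume (A1)–(A3), (4), and $\eta\Gamma\le1/2$. Put $C_0=3\Gamma L^2$, and suppose that*

$$\delta\le\min\Big\{\frac{\varepsilon}{21LC_0},\ \frac1{36HC_0^3}\Big\}.$$

*Start from an exact solution $\hat z^1=z^1$ with $p_0^1$ within its bounds. As long as $z^1,\dots,z^k$ are interior, horizon $k+1$ has an exact solution $z^{k+1}$, the point $\hat z^{k+1}$ exists, and*

$$\|z^{k+1}-z^k\|\le2C_0\delta,\qquad\|\hat z^{k+1}-z^{k+1}\|\le36HC_0^3\,\delta^2 .$$

Since $\Gamma\le1+4Me^{M/2}$, the hypotheses and constants can be chosen independently of $T$ and $k$. The ramp and capacity constraints may be dependent or weakly active, and they may switch any number of times. The ramp multiplier that enters the warm-start residual in [1, Table I] need not be small. As in [1], the exact solution used for comparison starts from the dispatch that was actually applied.

## IV. Sharpness

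We now take linear prices $\lambda_t=Q(d_t-Bp_t)$. The matrix $Q$ is symmetric positive semidefinite, and we choose units at each bus so that its diagonal entries equal 1. This is (1) with the network replaced by a convex quadratic cost.

Let $\mathcal A(Q,M)$ be the supremum of $\|\lambda'-\lambda\|_\infty/\|d'-d\|_\infty$. It is taken over all horizons, all fleets with $\sum_gw_g\le M$, all costs and limits allowed in (1), and all pairs of loads, with a common initial dispatch. The examples below use quadratic costs with time-varying linear terms.

### A. One price

**Proposition 6.** *For one bus, $e^{M/2}\le\mathcal A(1,M)\le4e^{M/2}-3$.*

The lower bound needs very long horizons, as the second term of $\Lambda$ shows.

The decay rate in Proposition 3 is also of the right order. If the ramp limit of one generator binds between all $T$ periods, as in Appendix E, the Jacobian of the prices is

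$$\mathrm{Id}-\frac{M}{(1+M)T}\mathbf 1\mathbf 1^T .$$

In the same example, take $T$ even, raise the load by $\tau$ on the first half, and lower it by $\tau$ on the second. The middle ramp multiplier changes by $\tau T/2$. Thus the full primal/dual solution has no horizon-independent Lipschitz constant.

### B. Several prices

**Proposition 7.** *(a) Consider two buses with $Q_{12}=\rho$ and $0<|\rho|<1$. Put $\chi=|\rho|(1-\rho^2)$. Then $\mathcal A(Q,M)$ is finite if $2\chi M(1+4Me^{M/2})\le1$, and it is infinite if $M>4\ln(40/\chi)$.*

*(b) For any number of buses, $\mathcal A(Q,M)$ is finite for every $M$ if and only if every entry of $Q$ is $0$, $1$, or $-1$.*

The condition in (b) says that the buses form independent zones, each with one price up to sign. By (a), stability is lost at a value of $M$ of order $\ln(1/\chi)$. Hence a horizon-independent bound can tolerate only a deviation from a single price that is exponentially small in $M$. This is the form of the hypothesis $\eta\Gamma\le1/2$.

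## V. Conclusion

In a single-price system with strongly convex costs, ramp limits amplify load changes by at most $4e^{M/2}$, whatever the horizon, the fleet, or the active set. This gives second-order tracking, uniformly in the horizon, for regular AC networks with nearly uniform prices. We do not prove such a tracking bound for general congested networks. Proposition 7 shows that the underlying sensitivity bound can fail once two prices are partially coupled.

## Appendix

### A. Proof of Proposition 1

Drop the index $g$. Write $e=p'-p$, including $e_0$, and $\nabla e_t=e_t-e_{t-1}$. Since $P$ is polyhedral, (2) gives

$$\pi_t=f_t'(p_t)+\mu_t+\omega_t-\omega_{t+1},\qquad\omega_{T+1}=0 .$$

Here $\mu_t$ is normal to the capacity interval at $p_t$, and $\omega_t$ is normal to $[-r,r]$ at $p_t-p_{t-1}$. Subtracting the two systems and using monotonicity,

$$\pi'_t-\pi_t=\alpha_t+\beta_t-\beta_{t+1},\qquad\alpha_te_t\ge e_t^2/w,\qquad\beta_t\nabla e_t\ge0 ,$$

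with $\beta_{T+1}=0$.

Fix $N\ge2/w$ and define slopes as follows.

- Put $a_t=\alpha_t/e_t$ if $e_t\ne0$, and $a_t=N$ otherwise.
- Put $k_t=\beta_t/\nabla e_t$ if this ratio is defined and positive, $k_t=N$ if $\nabla e_t=0$, and $k_t=1/N$ in the remaining case. Put $k_{T+1}=0$.

Let $x$ solve

$$a_tx_t+k_t\nabla x_t-k_{t+1}\nabla x_{t+1}=\pi'_t-\pi_t,\qquad x_0=e_0 .\tag{5}$$

With $z=x-e$, summation by parts gives

$$\sum_t(a_tx_t-\alpha_t)z_t+\sum_t(k_t\nabla x_t-\beta_t)\nabla z_t=0 .$$

Completing squares, each term of the first sum is at least $z_t^2/w-O(1/N)$, and each term of the second is at least $-O(1/N)$. Hence $x\to e$ as $N\to\infty$.

The matrix $Z$ of (5) is tridiagonal and positive definite, with negative entries next to the diagonal. So $Z^{-1}\ge0$ entrywise, and

$$x=Z^{-1}(\pi'-\pi)+e_0k_1Z^{-1}\mathbf 1_{\{1\}} .$$

We have $Z\mathbf 1=a+k_1\mathbf 1_{\{1\}}$ and $a_t\ge1/w$. Therefore $Z^{-1}\mathbf 1\le w\mathbf 1$ and $k_1Z^{-1}\mathbf 1_{\{1\}}\le\mathbf 1$.

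The inverse has the classical form $(Z^{-1})_{ts}=X_tY_s$ for $t\le s$ [12]. Here $X$ solves the homogeneous rows $1,\dots,T-1$ with $X_0=0$ and $X_1=1$, and $Y$ solves the homogeneous rows $2,\dots,T$ with $Y_T>0$. The recurrences

$$k_{t+1}\nabla X_{t+1}=k_t\nabla X_t+a_tX_t,\qquad-k_t\nabla Y_t=-k_{t+1}\nabla Y_{t+1}+a_tY_t$$

show that $X$ increases and $Y$ decreases. Put $Y_{T+1}=0$ and

$$c_{[i,j]}=(X_i-X_{i-1})(Y_j-Y_{j+1})\ge0 .$$

Summing over $i\le t$ and $j\ge s$ gives $X_tY_s$. Thus $Z^{-1}\in\mathcal R(w)$. By compactness we may pass to the limit along a subsequence of $N$. ∎

### B. Proof of Proposition 2

The case $M=0$ is immediate, so let $M>0$. Since $A$ is symmetric, it suffices to treat one column $x=A^{-1}\mathbf 1_{\{s\}}$. Since $A\succeq\mathrm{Id}$, we have $0<x_s\le1$.

*Step 1: the network.* We use the differencing that turns interval matrices into networks [13]. Put $S_j=x_1+\dots+x_j$ on the nodes $j=0,\dots,T$. Join $t-1$ to $t$ by a *path edge* of conductance $D_{tt}$. For each $I=\{i+1,\dots,j\}$ with $c_I>0$, join $i$ to $j$ by a *chord* of conductance $c_I$.

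An edge $\alpha=(i,j)$ of conductance $c_\alpha$ carries the current $J_\alpha=c_\alpha(S_j-S_i)$. Row $t$ of $Ax=\mathbf 1_{\{s\}}$ says that the currents of the edges with $i<t\le j$ sum to 1 if $t=s$, and to 0 otherwise. Subtracting consecutive rows gives Kirchhoff's law at every node other than $s-1$ and $s$. So $S$ is the potential of a unit flow between these two nodes. By the maximum principle, all $S_j$ lie in $[S_{s-1},S_s]$, an interval of length at most 1.

Draw each edge as the straight segment $y_\alpha(\tau)$, $i\le\tau\le j$, from $(i,S_i)$ to $(j,S_j)$. Let $v_\alpha$ be its slope, and give it the *mass* $m_\alpha=c_\alpha(j-i)$. Then $J_\alpha=m_\alpha v_\alpha$. At each noninteger time $\tau$, the chords present have total mass at most $M$, and the path edge has mass at least 1. Write $S(\tau)$ for the height of the path.

We treat $\tau>s$. The other side follows by reversing time.

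*Step 2: a sign property.* For a $C^1$ function $\theta$, consider $\sum_\alpha J_\alpha\theta(y_\alpha(\tau))$, summed over the edges present at time $\tau$. All edges that start or end at an integer time have the same height there. By Kirchhoff's law, the sum is therefore continuous across integers greater than $s$, and it tends to 0 at $T$. Differentiating between integers gives

$$\sum_\alpha J_\alpha\theta(y_\alpha(\tau))=-\int_\tau^T\sum_\alpha m_\alpha v_\alpha^2\,\theta'(y_\alpha)\,d\tau' .\tag{6}$$

Take for $\theta$ a constant, and then a smoothed increasing step. We find that the total current at time $\tau$ is zero, and that

$$\sum_{y_\alpha(\tau)>y}J_\alpha\le0\le\sum_{y_\alpha(\tau)<y}J_\alpha\qquad\text{for every level }y.\tag{7}$$

*Step 3: the Lyapunov function.* Define $\psi$ on $[0,M]$ by $\psi(0)=0$ and

$$\psi'(a)=\max\{2e^{M/2-a}-1,\ 1\}.$$

Then $\psi$ is increasing and concave, and $\psi(M)=2e^{M/2}-2$. We claim that

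$$\psi'(a)+\psi(a)-\psi(b)\ge1\qquad\text{whenever }a+b\le M.\tag{8}$$

For $a\ge M/2$, this follows from $b\le a$. For $a\le M/2$, direct integration gives

$$\psi'(a)+\psi(a)=2e^{M/2}-1-a,\qquad\psi(M-a)=2e^{M/2}-2-a ,$$

which proves (8).

Let $a(\tau,y)$ and $b(\tau,y)$ be the chord masses strictly above and strictly below level $y$. Put

$$\Phi(\tau)=\int_{S(\tau)}^\infty\psi(a(\tau,y))\,dy+\int_{-\infty}^{S(\tau)}\psi(b(\tau,y))\,dy .$$

Rank-dependent weights of a similar kind are used for consensus systems in [14].

Chords start and end at height $S(\tau)$, where they do not contribute to $\Phi$. Hence $\Phi$ is continuous and piecewise linear. Also $0\le\Phi\le\psi(M)$, because all heights lie in an interval of length at most 1.

Except at finitely many times, edges of equal height lie on the same line. Merge such edges by adding their masses. Let the path then have mass $m\ge1$ and slope $v$. Let $a$ and $b$ be the total masses above and below it, so that $a+b\le M$. By (7), the total currents above and below it can be written as $-J_+$ and $J_-$, with $J_\pm\ge0$. The total current is zero, so $mv=J_+-J_-$.

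Number the chords above the path from the top, and put $a_i=m_1+\dots+m_i$. The first integral in $\Phi$ equals

$$\sum_i\gamma_im_i(y_i-S),\qquad\gamma_i=\frac{\psi(a_i)-\psi(a_{i-1})}{m_i}.$$

Its derivative is $\sum_i\gamma_iJ_i-\psi(a)v$. By concavity, the $\gamma_i$ are nonincreasing and at least $\psi'(a)$. By (7), the partial sums of the $J_i$ are nonpositive. Abel summation therefore gives $\sum_i\gamma_iJ_i\le-\psi'(a)J_+$. The same argument below the path yields

$$\Phi'\le-\psi'(a)J_+-\psi'(b)J_-+(\psi(b)-\psi(a))\,v .$$

If $v\ge0$, then $J_+\ge v$, and (8) gives $\Phi'\le-v$. If $v\le0$, then $J_-\ge-v$, and (8) with $a$ and $b$ exchanged gives $\Phi'\le v$. Thus $\Phi'\le-|S'|$, and

$$\sum_{t>s}|x_t|\le\psi(M).$$

Adding the other side and $x_s$ gives $\|x\|_1\le4e^{M/2}-3$.

*Step 4: the logarithmic bound.* Let $E(\tau)=\int_\tau^T\sum_\alpha m_\alpha v_\alpha^2\,d\tau'$. Let $\mathcal J(\tau)$ be the sum of $|J_\alpha|$ over the chords present at time $\tau$.

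Applying (6) with $\theta(y)=y-S(\tau)$ gives $E\le\mathcal J$. The Cauchy–Schwarz inequality gives $\mathcal J^2\le-ME'$. Hence $(1/E)'\ge1/M$ wherever $E>0$, and so

$$E(\tau)\le\frac M{\tau-s}.$$

By Cauchy–Schwarz again, the sum of $|x_t|$ over $2^k<t-s\le2^{k+1}$ is at most $(2^kE(s+2^k))^{1/2}\le\sqrt M$. Also $|x_{s\pm1}|\le1$. Summing over $k$ and over both sides gives the second term of $\Lambda$.

*Step 5: decay.* The unit flow is acyclic, so it decomposes into simple paths between $s$ and $s-1$ that follow the direction of the flow. Let $s<\tau<t$. A flow path that uses the path edge $(t-1,t)$ crosses time $\tau$ on at least two distinct edges, and one of them is a chord. Hence $|x_t|\le\mathcal J(\tau)$.

Put $n=t-s$ and average over $s+n/2<\tau<t$. This gives

$$x_t^2\le\frac{2M}{n}E(s+n/2)\le\frac{4M^2}{n^2}.\qquad∎$$

### C. Proofs of Propositions 3 and 4

Let $\hat K=\mathrm{diag}(\kappa_t)$ with $0\le\kappa_t\le\kappa$, and let $R=\sum_gR_g$ with $R_g\in\mathcal R(w_g)$. Both matrices are positive semidefinite, so

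$$G=(\mathrm{Id}+\hat KR)^{-1}\hat K$$

exists and is continuous in $\hat K$. If every $\kappa_t$ is positive, then $G=\kappa(\kappa\hat K^{-1}+\kappa R)^{-1}$, and Proposition 2 applies. By continuity, $G/\kappa$ always satisfies the upper bounds of Proposition 2. In particular $\|G\|_{q\to q}\le\kappa\Lambda$, by interpolation between $q=1$ and $q=\infty$. Likewise $\|R_g\|_{q\to q}\le w_g$.

For Proposition 3, let $\kappa_t$ be the secant slopes of $\varphi'$. Proposition 1 gives $p'_g-p_g=R_g(\lambda'-\lambda)$. Hence

$$\lambda'-\lambda=\hat K\big(d'-d-R(\lambda'-\lambda)\big),$$

that is, $\lambda'-\lambda=G(d'-d)$. All three claims follow.

For Proposition 4, put $\ell=-\hat K\sum_ge_g$ and $\beta=\|\zeta\|_\infty+\|e_0\|$. Proposition 1 gives $e_g=R_g\ell+b_g$ with $\|b_g\|_\infty\le w_g\beta$. Hence $\ell=-G\sum_gb_g$, so $\|\ell\|_\infty\le M\Lambda\beta$. Therefore $\|e\|\le(M\Lambda+1)\beta$. ∎

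### D. Proof of Proposition 5

*Step 1: a local solution map.* Suppose that $z^k$ is interior. Consider (2)–(3) with $u_t=Bp_t+a_t$, where $a$ is a general vector, and with $p_0$ within its bounds. Restrict the data to

$$C_0\big(|a+d^k|+\|p_0-p^k_0\|\big)<\varepsilon/2 .$$

Add the artificial bounds $\|p-p^k\|\le\varepsilon/2$. Then every $u_t$ lies in $U$, and we substitute $\xi_t=\sigma(u_t)$.

The feasible set is nonempty. Indeed, the median of $p_{0,g}-tr_g$, $p^k_{t,g}$, and $p_{0,g}+tr_g$ satisfies the ramp limits. It lies between $p^k_{t,g}$ and $p_{0,g}$, and it is within $|p_{0,g}-p^k_{0,g}|$ of $p^k_{t,g}$. Thus (2) is a continuous variational inequality on a nonempty compact convex set, and it has a solution by Brouwer's theorem.

Compare two such solutions whose data differ by $\Delta a$ and $e_0$. By (A1) and (A3), Proposition 4 applies with $\|\zeta\|_\infty\le\eta\|e\|+L|\Delta a|$. Since $\eta\Gamma\le1/2$,

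$$\|e\|\le2\Gamma L(|\Delta a|+\|e_0\|).$$

Also $|\Delta\xi|\le L(\|e\|+|\Delta a|)$, and so

$$\|\Delta z\|\le C_0(|\Delta a|+\|e_0\|).\tag{9}$$

Comparison with $z^k$ shows that the artificial bounds are inactive. We obtain a solution $z(p_0,a)$ that satisfies (9). It is unique among solutions with $\xi_t=\sigma(u_t)$ and $\|p-p^k\|\le\varepsilon/2$.

*Step 2: the warm start.* Assume inductively that $\|\hat z^k-z^k\|\le\delta$. The plan $\hat p^k$ satisfies the bounds and ramp limits, so $\|p_0^{k+1}-p_0^k\|\le\delta$. Put $z^{k+1}=z(p_0^{k+1},-d^{k+1})$. By (4) and (9),

$$\|z^{k+1}-z^k\|\le2C_0\delta .$$

Consecutive periods of $z^k$ differ by at most $2L\delta$. Hence $\|\bar z-z^k\|\le(1+2L)\delta\le C_0\delta$, and

$$\|\bar z-z^{k+1}\|\le\varrho:=3C_0\delta .$$

The assumptions on $\delta$ give $7L\varrho\le\varepsilon$ and $4HC_0\varrho^2\le\delta$.

*Step 3: the QP.* Let

$$\Psi(\xi)_t=F(\bar\xi_t)+F'(\bar\xi_t)(\xi_t-\bar\xi_t)-F(\xi_t).$$

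A point solves the KKT system of the QP exactly when it solves (2)–(3) with $a=-d^{k+1}+\Psi(\xi)$.

For $|b|\le4H\varrho^2$, put $z_b=z(p_0^{k+1},-d^{k+1}+b)$. By (9),

$$\|z_b-z^{k+1}\|\le4HC_0\varrho^2\le\delta.\tag{10}$$

Thus $\|z_b-\bar z\|\le2\varrho$, and (A2) gives $|\Psi(\xi_b)|\le4H\varrho^2$. By Brouwer's theorem, the map $b\mapsto\Psi(\xi_b)$ has a fixed point. So the QP has a KKT point within $2\varrho$ of $\bar z$. The set of KKT points is closed, so a closest one, $\hat z$, exists and is also within $2\varrho$ of $\bar z$.

Put $b=\Psi(\hat\xi)$ and $\hat u=B\hat p-d^{k+1}+b$. Then

$$|b|\le4H\varrho^2,\qquad\|\hat z-z^k\|\le3\varrho<\varepsilon/2,\qquad|\hat u-u^k|\le4\varrho .$$

It follows that $|\hat\xi_t-\sigma(\hat u_t)|\le7L\varrho\le\varepsilon$. By (A1), $\hat\xi_t=\sigma(\hat u_t)$. By the uniqueness in Step 1, $\hat z=z_b$. Now (10) gives the error bound $36HC_0^3\delta^2\le\delta$ and closes the induction. ∎

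### E. Proofs of Propositions 6 and 7

*Step 1: prescribing the ramping intervals.* Assign to a generator any family of intervals, separated from each other by at least one period. Give it bounds $[0,4]$, ramp limit 2, initial output 0, and cost $p^2/(2w)+\gamma_tp$.

Consider the following plan. On each interval it alternates between 1 and 3, and elsewhere it stays at 0 or 4. It enters and leaves each interval by a step of size 1. Choose nonzero multipliers of the correct sign for all active constraints, and then choose $\gamma_t$ so that (2) holds.

The active constraints are independent and strictly complementary, so they persist under small load changes. Summing the stationarity conditions over each interval shows that the generator's response matrix is

$$\sum_I\frac w{|I|}\mathbf 1_I\mathbf 1_I^T .$$

For one bus, or for two buses with $|\rho|<1$, the Jacobian of the prices with respect to the loads is therefore symmetric. Hence $\mathcal A$ is at least the $\ell^1$ norm of the price response to a unit load at bus 1 in period 1.

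*Step 2: separating time scales.* Put $t_0=0$ and $t_k=N^{k-1}$, and call $(t_{k-1},t_k]$ stage $k$. Use finitely many stages, and intervals of the form $(t_j,t_l]$. The price response is then constant on each stage.

Let $S_k$ be its sum through stage $k$. Its component at bus $i$ is $S_k^i$. Let $Q_i$ be column $i$ of $Q$. Then

$$S_k-S_{k-1}=\mathbf 1_{k=1}Q_1-\sum_{j<k\le l}w\,\frac{t_k-t_{k-1}}{t_l-t_j}\,(S^i_l-S^i_j)\,Q_i .$$

The sum runs over the assigned intervals $(t_j,t_l]$, each with its own bus $i$ and slope $w$.

As $N\to\infty$, the fraction tends to 1 if $k=l$ and to 0 otherwise. The limiting system is block triangular with invertible diagonal blocks, so the solutions converge. Thus $\mathcal A$ is at least the total variation of $S$ in the limiting system.

Let at most one interval end in each stage, and none in stage 1. The limiting system then has the following description.

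- Initially $S=0$. Stage 1 moves $S$ to $Q_1$.
- When an interval starts, its generator *stores* the current value of $S^i$.
- When the interval ends, the generator is *released*. The distance from $S^i$ to the stored value is divided by $1+w$. The other component of $S$ moves $\rho$ times as far as $S^i$.

A stage in which no interval ends leaves $S$ unchanged. So a released generator can store again after one idle stage. Releasing all remaining generators at the end only adds variation.

A *bank* of weight $W$ consists of $n$ generators at one bus, each with $w=W/n$. They store together and are released one at a time. Releasing a bank multiplies the distance to its stored value by $\nu=(1+W/n)^{-n}$, which tends to $e^{-W}$ as $n\to\infty$.

*Step 3: Proposition 6.* Use two banks of weight $M/2$. One stores 0 before stage 1, and the other stores 1 after stage 1. Release them alternately, and let each store again after its release. The successive moves of $S$ have sizes $1,\,1-\nu,\,(1-\nu)^2,\dots$, whose sum is $1/\nu$. Letting the number of moves and then $n$ tend to infinity gives $\mathcal A\ge e^{M/2}$. The upper bound is Proposition 3.

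*Step 4: instability in Proposition 7(a).* By changing signs at bus 2, assume $\rho>0$. Place two banks of weight $M/4$ at each bus. Since $M>4\ln(40/\chi)$, we can arrange $\nu\le\chi/40$.

Say that the system has *amplitude $h$ at bus $i$* if three conditions hold: the two banks at bus $i$ store values at distance $h$, $S^i$ equals one of these values, and the banks at the other bus are idle. As in Step 3, we can start with amplitude 1 at bus 1.

We show that amplitude $h$ at one bus can be turned into amplitude at least $3h$ at the other. By symmetry, let the first bus be bus 1, with $S^1$ at the upper stored value. Let one bank at bus 2 store $S^2$ and keep it. Then repeat the following cycle, where $\tilde h$ is the current distance between the values stored at bus 1, and $h_1=(1-\nu)\tilde h$.

1. The second bank at bus 2 stores $S^2$.
2. Release the lower bank at bus 1, and let it store again. This lowers $S^1$ by $h_1$ and $S^2$ by $\rho h_1$.
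3. Release the second bank at bus 2. This raises $S^2$ by $\rho(1-\nu)h_1$ and $S^1$ by $\rho^2(1-\nu)h_1$.
4. Release the upper bank at bus 1, and let it store again. This raises $S^1$ by $(1-\nu)\big(1-\rho^2(1-\nu)\big)h_1$, and $S^2$ by $\rho$ times that amount.

After a cycle, the distance between the values stored at bus 1 lies in $[(1-\nu)^2\tilde h,\ \tilde h]$. The net increase of $S^2$ is at least

$$\big((1-\nu)\chi-\rho\nu\big)h_1\ge(\chi-2\nu)h_1 .$$

Run $m=\lceil8/\chi\rceil\le9/\chi$ cycles. Then $S^2$ has increased by at least

$$m(1-2m\nu)(\chi-2\nu)h\ge8\cdot0.55\cdot0.95\,h>4h .$$

Now release both banks at bus 1. The component $S^1$ stays between their stored values, so $S^2$ changes by at most $h$. Let the second bank at bus 2 store $S^2$. The amplitude at bus 2 is then at least $3h$. Iterating makes the variation of $S$ arbitrarily large, so $\mathcal A=\infty$.

*Step 5: stability in Proposition 7(a).* Again assume $\rho>0$. If $\rho\ge1/2$, apply Proposition 4 to all generators together. If $\rho<1/2$, apply it to the generators of each bus separately. In both cases $\kappa_t=1$ and

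$$\|\zeta\|_\infty\le\min\{\rho,1-\rho\}M\|e\|+2\|d'-d\|_\infty .$$

Since $\min\{\rho,1-\rho\}\le4\chi/3$ and $2\chi M\Gamma\le1$, we get $\|e\|\le6\Gamma\|d'-d\|_\infty$. The price change is at most $2\|d'-d\|_\infty+M\|e\|$, so $\mathcal A$ is finite.

*Step 6: Proposition 7(b).* Suppose that some entry satisfies $0<|Q_{ij}|<1$. Place all generators and load changes at buses $i$ and $j$, and apply (a).

Otherwise, $Q$ is the Gram matrix of unit vectors that are pairwise parallel or orthogonal. After sign changes, it is block diagonal with all-ones blocks. Each block is a single-price system whose load is the sum of its bus loads, and Proposition 3 applies to each block. ∎
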